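# BEYOND CONVEXITY: WHEN A RESIDUAL CERTIFIES A JKO STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For convex energies, the first-order residual of an inexact Jordan–Kinderlehrer–Otto (JKO) step bounds its objective gap and its Wasserstein error. We prove a weighted certificate that requires no convexity of the potential and no regularity of the source. With unit weight it is the known convex certificate. With bounded weight it uses the ordinary residual norm, and it covers double wells, Gaussian mixtures, and positive semidefinite interaction kernels at every step size. We also prove a converse. For a semiconvex potential without interaction, some residual threshold guarantees a finite error, uniformly over sources, if and only if the potential plus the proximal quadratic is a bounded perturbation of a strongly convex function. The exponential dependence on the perturbation and the coefficient in our interaction threshold are both sharp.

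## 1 INTRODUCTION

One step of the JKO scheme (Jordan et al., 1998) from a source $\mu$ minimizes

$$\mathcal J(\nu)=\mathcal F(\nu)+\frac{W_2^2(\nu,\mu)}{2h}.\tag{1}$$

Theorem 1 of *Beyond Training Loss* (Anonymous, 2026), cited below as BTL, gives a stopping rule for this problem. Suppose the potential is $\lambda$-convex with $\lambda\ge0$, the interaction is convex, and the source is smooth. If a regular Brenier proposal has residual norm $R$, its gap is at most $R^2/(2\alpha_h)$ and its distance to the minimizer is at most $R/\alpha_h$, where $\alpha_h=\lambda+h^{-1}$.

That argument uses strong convexity of the objective as a function of the transport map. It tolerates negative $\lambda$ while $\alpha_h>0$, and gives nothing afterwards. Large steps toward multimodal targets are therefore excluded. This leads to our question: *for which energies and step sizes does a small residual certify a JKO step?*

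Our main result is a supporting inequality that survives the loss of convexity. We add the same positive measure to the candidate and to its competitor before coupling them. The added mass absorbs the nonconvex part of the potential, leaves the residual unchanged, and can stay in place at no transport cost. The price is an explicit weight in the residual norm (Theorem 1).

Bounded weights give constants independent of the source and the candidate (Theorem 2). For semiconvex potentials without interaction, this accounts for every case in which a uniform residual certificate exists (Theorem 4). Proposition 5 establishes sharpness.

**Related work.** BTL is the closest result. Di Marino et al. (2025) and Cheng et al. (2024) propagate prescribed inner errors under convexity along generalized geodesics. Gallouët et al. (2026) analyze a dual solver for atomic sources, with rates for strongly convex potentials. Primal–dual certificates need no convex potential, but they do need a globally feasible dual witness; see Seo et al. (2026) for the Hellinger–Kantorovich scheme and BTL's Appendix O. Chazal et al. (2026) obtain convergence control from a kernelized gradient.

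For a point source without interaction, Theorem 2 reduces to the theorems of Bakry & Émery (1985), Holley & Stroock (1987), and Otto & Villani (2000). Our reweighting is modeled on the Holley–Stroock principle. The usual way to apply that principle to a nonlinear objective is to freeze its first variation (Nitanda et al., 2022; Chizat, 2022). For (1), this introduces a factor $e^{\psi/h}$ with $\psi$ convex and dependent on the source. The frozen Gibbs measure need not even be normalizable, so we keep the transport term nonlinear.

Transport proofs of supporting inequalities follow Cordero-Erausquin (2002) and Agueh et al. (2004). Bolley et al. (2013) treat small nonconvex perturbations without a proximal term. Our converse passes through bounded covariance of exponential tilts, a property studied for log-concave laws by Bizeul (2023).

## 2 SETTING: AN ARBITRARY SOURCE AND A CONVEX MINORANT

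Fix $h>0$ and any $\mu\in\mathcal P_2(\mathbb R^d)$, possibly atomic. On $\mathcal P_2(\mathbb R^d)$ let

$$\mathcal F(\nu)=\operatorname{Ent}(\nu)+\int V\,d\nu+\frac12\iint\big[W(y-z)+K(y,z)\big]\,d\nu(y)\,d\nu(z).\tag{2}$$

Here $\operatorname{Ent}(\rho\,dy)=\int\rho\log\rho$, and singular laws have infinite entropy. Write $\mathcal J^\star=\inf\mathcal J$. The standing assumptions are:

- $V$ is locally Lipschitz and $V(y)\ge-c(1+|y|^2)$.
- $W\in C^2$ is even, and $-\ell_-I\preceq\nabla^2W\preceq\ell_+I$ with $\ell_-\in[0,\infty)$ and $\ell_+\in[0,\infty]$. Also $|W|+|\nabla W|\le c(1+|y|^k)$ for some $k\ge2$. We take $k=2$ when $\ell_+<\infty$.
- $K$ is a bounded, Lipschitz, symmetric, positive semidefinite kernel.

A *candidate* is a finite-energy law $\nu=\rho\,dy$ with finite $k$-th moment and $\rho\in W^{1,1}_{\rm loc}$. Let $X$ be its Brenier map to $\mu$. Its effective potential and residual are

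$$U_\nu(y)=V(y)+\int K(y,z)\,d\nu(z)+\frac{|y|^2}{2h},\qquad r=\frac{\nabla\rho}{\rho}+\nabla U_\nu+\nabla W*\nu-\frac Xh.\tag{3}$$

The residual is defined $\nu$-almost everywhere. Set $R=\|r\|_{L^2(\nu)}$.

We call $(\mu,T)$ a *neural pair* if it meets BTL's requirements. The source has a positive $C^1$ density, all moments, finite entropy, and a square-integrable score. The map $T=\nabla u$ has $u\in C^3$, $mI\preceq DT\preceq MI$ with $m>0$, and bounded $D^2T$. The output $\nu=T_\#\mu$ has finite energy. Then $\nu$ is a candidate and $X=T^{-1}$. For $K=0$, the field $r\circ T$ is exactly BTL's residual.

An *$\alpha$-correction* of $U_\nu$ is a function $B:\mathbb R^d\to[0,\infty)$ such that $U_\nu-B$ is $\alpha$-convex. It is automatically locally Lipschitz. Given one, put

$$Z=\int e^B\,d\nu,\qquad R_B^2=\int|r|^2e^B\,d\nu,\qquad \kappa=\alpha-\ell_-Z-\ell_+(Z-1),\tag{4}$$

with $\infty\cdot0=0$. If $V$ is bounded below and $K=0$, then $B=V-\inf V$ is always an $h^{-1}$-correction. A closer convex minorant gives a smaller weight.

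## 3 A WEIGHTED CERTIFICATE AGAINST ALL COMPETITORS

**Theorem 1 (Weighted full-space certificate).** *Let $\nu$ be a candidate and $B$ an $\alpha$-correction of $U_\nu$, with $Z,R_B<\infty$ and $\kappa>0$. For every finite-energy law $\eta$, there is a coupling $\Gamma$ of the positive measures $e^B\nu$ and $\eta+(e^B-1)\nu$ such that*

$$\mathcal J(\eta)\ge\mathcal J(\nu)+\int\Big[r(y)\cdot(z-y)+\frac\kappa2|z-y|^2\Big]\,d\Gamma(y,z).\tag{5}$$

*Consequently,*

$$\mathcal J(\nu)-\mathcal J^\star\le\frac{R_B^2}{2\kappa}.\tag{6}$$

*Suppose also that $\nu$ comes from a neural pair $(\mu,T)$, and let $S$ be the Brenier map from $\mu$ to $\eta$. If $B=0$, one can take $\Gamma=(T,S)_\#\mu$. For general $B$, whenever $\mathcal J(\eta)\le\mathcal J(\nu)$,*

$$W_2^2(\nu,\eta)\le\|T-S\|_{L^2(\mu)}^2\le\max\Big\{\frac{4M}m,\,2Mh\kappa\Big\}\frac{R_B^2}{\kappa^2}.\tag{7}$$

*Proof mechanism.* Multiplying the density by $e^B$ adds $\nabla B$ to the score, which cancels the change from $\nabla U_\nu$ to $\nabla(U_\nu-B)$. Keeping the signed difference $\eta-\nu$ fixed while adding mass can only decrease the convexity remainders of entropy and transport. The enlarged problem has a convex potential, and its additional interaction accounts for the terms in $Z-1$. Appendix A gives the proof. □

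Under BTL's assumptions take $B=0$, $\ell_-=0$, and $\alpha=\alpha_h$. Then (5) and (6) are its supporting inequality and gap bound, with the same constants. Its sharper convex radius follows from (5) and common-source convexity, as shown there.

### 3.1 Bounded corrections and the ordinary residual

A bounded correction removes both the weight and the condition number in the Wasserstein bound.

**Theorem 2 (A certificate uniform over sources).** *Suppose $\ell_+<\infty$, and every $U_\nu$ has an $\alpha$-correction bounded by $b$. Assume*

$$\kappa_b:=\alpha-\ell_-e^b-\ell_+(e^b-1)>0,\qquad C:=e^b/\kappa_b.$$

*Then for every $\mu\in\mathcal P_2(\mathbb R^d)$ the problem (1) has a unique minimizer $\nu^\star$, and every candidate satisfies*

$$\frac{W_2^2(\nu,\nu^\star)}{2C}\le\mathcal J(\nu)-\mathcal J^\star\le\frac C2R^2,\qquad W_2(\nu,\nu^\star)\le CR.\tag{8}$$

*If $W=0$, then also $\operatorname{KL}(\nu\|\nu^\star)\le CR^2/2$.*

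*Proof mechanism.* Theorem 1 allows rough candidates, so it applies at the points produced by Ekeland's variational principle. This gives existence and quadratic growth without convexity along transport paths (Appendix B). □

**Corollary 3 (Explicit constants).** *Let $W=0$ and $V=V_0+V_1$, where $V_0$ is $\lambda$-convex and $\alpha_h=\lambda+h^{-1}>0$. The conclusions of Theorem 2 hold with the following constants.*

*(a) If $V_1$ is bounded, $C=\alpha_h^{-1}\exp(\operatorname{osc}V_1+\operatorname{osc}K)$.*

*(b) If $V_1+K(\cdot,z)$ is $L$-Lipschitz for every $z$, with $L>0$,*

$$C=\min_{0<a<\alpha_h}\frac{e^{L^2/(2a)}}{\alpha_h-a}\le\frac2{\alpha_h}e^{L^2/\alpha_h}.$$

For $\lambda\ge0$ there is no restriction on $h$. Neither part uses a Hessian bound on $V_1$. In (b), $\alpha_hC\to1$ as $L^2/\alpha_h\to0$, so the convex constant is recovered for small steps.

For example, take $K=0$ and $V(y)=(|y|^2-a^2)^2/4$. The convex argument stops at $h=a^{-2}$. Part (a), with $V_0=(|y|^2-a^2)_+^2/4$, gives $C=he^{a^4/4}$ for every $h$ and $d$. Similarly, if $e^{-V}$ is a mixture of Gaussians with covariance $I$ and means of norm at most $a$, part (b) applies with $\lambda=1$ and $L=a$.

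## 4 THE EXACT RANGE OF RESIDUAL CERTIFICATION

In this section let $W=K=0$ and $U=V+|y|^2/(2h)$. Assume that $V\in C^2$, that $\nabla V$ has polynomial growth, and that $\nabla^2U\succeq-\Lambda I$ for some $\Lambda\ge0$, however large. Assume also that

$$A(p)=\log\int e^{p\cdot y-U(y)}\,dy$$

is finite for every $p$, as it is when $V$ is bounded below. The tilt $\pi_p=e^{p\cdot y-U-A(p)}dy$ is the exact JKO step from $\delta_{hp}$.

**Theorem 4 (Characterization).** *For fixed $V$ and $h$ as above, the following are equivalent.*

1. *$U$ has a bounded $\alpha$-correction for some $\alpha>0$.*
2. *For some $C<\infty$, every source has a unique minimizer and every candidate satisfies (8).*
3. *For some $R_0>0$ and $G<\infty$, every neural pair with affine $T$ and $R\le R_0$ has gap at most $G$.*
4. *For some $R_0>0$ and $G<\infty$, every neural pair with affine $T$ and $R\le R_0$ has a minimizer within distance $G$ of its output.*
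5. *For some $\sigma<\infty$, $\operatorname{Cov}(\pi_p)\preceq\sigma^2I$ for all $p$.*

*Proof mechanism.* Nearly atomic sources turn either of the weak guarantees 3 and 4 into condition 5. Semiconvexity converts this covariance bound into approximate supporting paraboloids for $U$. Their supremum is the required strongly convex minorant (Appendix C). □

Thus either the quadratic certificate holds, or no positive residual threshold gives any uniform error bound. In particular, point sources decide whether certification is possible for all sources.

A logarithmic Sobolev inequality for the target $e^{-V}$ does not suffice. On $\mathbb R$, take

$$V(y)=(1+y^2)\big[6+\sin(4\log(1+y^2))\big].$$

Here $V''$ is bounded and $yV'(y)\ge3y^2$, which imply that inequality (Cattiaux et al., 2010). Along the points where the sine equals one, $V''\to-50$, and $V''<-40$ on surrounding intervals of unbounded length. For $h\ge1/40$, $U$ is concave on these intervals. An $\alpha$-correction bounded by $b$ permits concavity only on intervals of length at most $\sqrt{8b/\alpha}$, so condition 1 fails.

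## 5 SHARPNESS OF THE WEIGHT AND THE THRESHOLD

**Proposition 5 (Two necessary losses).** *Let $d=1$ and $K=0$.*

*(a) Let $W=0$, and let a nonconvex $U$ satisfy the conditions of Theorem 4. Let $C_\beta$ be the least constant for which $\mathcal J(\nu)-\mathcal J^\star\le C_\beta R^2/2$ holds for all sources and candidates, with potential $\beta V$ and step $h/\beta$. If $U^{**}$ is the convex envelope of $U$, then*

$$\lim_{\beta\to\infty}\beta^{-1}\log C_\beta=\sup(U-U^{**}).$$

*(b) For every $\theta\in(0,1)$ there is a problem with $W(y)=\ell y^2/2$, a bounded $\alpha$-correction, and a candidate such that $\theta\ell(Z-1)<\alpha$ and $r=0$, but the gap is positive.*

The upper bound in (a) comes from Theorem 2, so its factor $e^b$ cannot be replaced by a constant times $e^{\theta b}$ with $\theta<1$. By (b), the coefficient of $\ell_+(Z-1)$ in (4) cannot be reduced. Appendix D proves both parts.

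## 6 SCOPE AND CONCLUSION

The residual audited in BTL certifies many nonconvex steps. Under Theorem 2, the test $R\le\varepsilon/C$ guarantees one-step Wasserstein error at most $\varepsilon$. For semiconvex potentials without interaction, Theorem 4 determines exactly when such a test exists.

The constants in Section 3 have no explicit dimension factor, but $b$ and $L$ can grow with $d$, for example for sums of coordinatewise double wells. The converse has dimension-dependent constants and does not cover interactions. Evaluating the residual requires the exact map $X$, which a neural pair supplies. We do not improve BTL's integration cost or its physical-time estimate.

## REFERENCES

M. Agueh, N. Ghoussoub, and X. Kang. Geometric inequalities via a general comparison principle for interacting gases. *Geom. Funct. Anal.* 14, 2004.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

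Anonymous. Beyond training loss: Full-space certificates for neural JKO and Wasserstein evolution. Submission to ICLR 2027, 2026.

D. Azé and J.-N. Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM: COCV* 10, 2004.

D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli* 24, 2018.

P. Bizeul. On the log-Sobolev constant of log-concave vectors. arXiv:2306.12997, 2023.

F. Bolley, I. Gentil, and A. Guillin. Uniform convergence to equilibrium for granular media. *Arch. Ration. Mech. Anal.* 208, 2013.

P. Cattiaux, A. Guillin, and L. Wu. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. *Probab. Theory Relat. Fields* 148, 2010.

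C. Chazal, H. Kanagawa, Z. Shen, A. Korba, and C. J. Oates. A computable measure of suboptimality for entropy-regularised variational objectives. arXiv:2509.10393, 2026.

X. Cheng, J. Lu, Y. Tan, and Y. Xie. Convergence of flow-based generative models via proximal gradient descent in Wasserstein space. *IEEE Trans. Inf. Theory* 70, 2024.

L. Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. *TMLR*, 2022.

D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 2002.

S. Di Marino, E. Naldi, and S. Villa. Inexact JKO and proximal-gradient algorithms in the Wasserstein space. arXiv:2505.23517, 2025.

I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.* 69, 1997.

T. O. Gallouët, Q. Giton, and Z. Kobeissi. Iterating semi-discrete JKO steps by stochastic approximation. arXiv:2612.26235, 2026.

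R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.

A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

G. Seo, C. Kim, H. Son, and H. J. Hwang. A neural JKO scheme for Hellinger–Kantorovich gradient flows via Monge-growth pairs. arXiv:2610.07602, 2026.

## SUPPLEMENTARY THEORY

We use the following standard facts from Ambrosio et al. (2008, Chapters 5–7 and 9):

- Brenier's theorem, the gluing lemma, completeness of $(\mathcal P_2,W_2)$, and lower semicontinuity of entropy on that space.
- A coupling with finite second moments is optimal exactly when its support is cyclically monotone. Cyclical monotonicity passes to narrow limits.
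- If $T,S$ are Brenier maps from one absolutely continuous law $\mu_0$, then $t\mapsto\operatorname{Ent}(((1-t)T+tS)_\#\mu_0)$ is convex on $[0,1]$ (Proposition 9.3.9).

Absolutely continuous measures are identified with their densities.

## A PROOF OF THE WEIGHTED CERTIFICATE

### A.1 Entropy support with an arbitrary base

**Lemma A.1.** *Let $w,w'\ge0$ be densities on an open ball $\Omega$, with equal positive mass and finite entropy. Suppose $\nabla w=sw$ in $\Omega$ with $s\in L^2(w)$. Let $X\in L^2(w)$ agree $w$-almost everywhere with the gradient of a convex function. There is a coupling $\Gamma$ of $w,w'$ under which $(X(y),z)$ is optimally coupled and*

$$\operatorname{Ent}(w')-\operatorname{Ent}(w)\ge\int s(y)\cdot(z-y)\,d\Gamma.\tag{A.1}$$

*Proof.* By homogeneity assume the masses are one. We have $\sqrt w\in H^1(\Omega)$ with gradient $s\sqrt w/2$. Choose probability densities $w_j$, smooth and positive on $\overline\Omega$, with $\sqrt{w_j}\to\sqrt w$ in $H^1(\Omega)$. Sobolev embedding gives $w_j\to w$ in some $L^p$ with $p>1$, so the entropies converge.

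Let $\mu_j=(X_\#w)*N(0,I/j)$, and let $T_j,S_j$ be its Brenier maps to $w_j,w'$. Put $\Gamma_j=(T_j,S_j)_\#\mu_j$. The law $w_{j,t}$ of $y+t(z-y)$ under $\Gamma_j$ is supported in $\overline\Omega$. Convexity and $\operatorname{KL}(w_{j,t}\|w_j)\ge0$ give

$$
\begin{aligned}
t[\operatorname{Ent}(w')-\operatorname{Ent}(w_j)]&\ge\operatorname{Ent}(w_{j,t})-\operatorname{Ent}(w_j)\\
&\ge\int[\log w_j(y+t(z-y))-\log w_j(y)]\,d\Gamma_j.
\end{aligned}
$$

Dividing by $t\downarrow0$ proves (A.1) for $w_j$, $s_j=\nabla\log w_j$, and $\Gamma_j$.

Along a subsequence, $(\mathrm{Id},T_j,S_j)_\#\mu_j$ converges narrowly to a law of triples $(x,y,z)$. Its $(x,y)$ and $(x,z)$ marginals are optimal. Brenier uniqueness gives $x=X(y)$. Let $\Gamma$ be the $(y,z)$ marginal.

For any bounded continuous vector field $\zeta$,

$$\|s_j-\zeta\|_{L^2(w_j)}=\|2\nabla\sqrt{w_j}-\zeta\sqrt{w_j}\|_{L^2(\Omega)}\longrightarrow\|s-\zeta\|_{L^2(w)}.$$

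The last norm can be made arbitrarily small, and $|z-y|\le\operatorname{diam}\Omega$. Hence $\int s_j\cdot(z-y)\,d\Gamma_j\to\int s\cdot(z-y)\,d\Gamma$, proving (A.1). □

### A.2 Adding mass decreases the entropy remainder

**Lemma A.2.** *Let $\phi(t)=t\log t$. For numbers $\rho\ge0$, $q\ge-\rho$, $B\ge0$, and $w=e^B\rho$,*

$$\phi(\rho+q)-\phi(\rho)+Bq\ge\phi(w+q)-\phi(w).$$

*Proof.* For $q\ne0$, the left side minus the right side is

$$\int_0^1q\big[\log(w+te^Bq)-\log(w+tq)\big]\,dt.$$

Since $e^B\ge1$, the integrand is nonnegative for either sign of $q$. □

### A.3 Truncating the comparison

Fix a finite-energy law $\eta$, and let $\eta_j$ be its normalized restriction to the centered ball of radius $j$, for large $j$. Every term of $\mathcal F(\eta)$ has an integrable negative part and is therefore absolutely integrable. Thus $\eta_j\to\eta$ in $L^1$ and $W_2$, and $\mathcal J(\eta_j)\to\mathcal J(\eta)$.

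For fixed $j$, gluing gives a coupling $\gamma$ of $\nu,\eta_j$ under which $(X(y),z)$ is optimal for $(\mu,\eta_j)$. Write $\mathcal W(f)=\frac12\iint W(y-z)f(y)f(z)\,dy\,dz$. For $0\le\gamma'\le\gamma$, let $q$ be its second marginal minus its first, and define

$$
\begin{aligned}
\Delta(\gamma')={}&\operatorname{Ent}(\rho+q)-\operatorname{Ent}(\rho)+\int U_\nu q\\
&+\mathcal W(\rho+q)-\mathcal W(\rho)-\frac1h\int X(y)\cdot(z-y)\,d\gamma'.
\end{aligned}
$$

Expanding the transport costs and the kernel energy gives

$$\mathcal J(\eta_j)-\mathcal J(\nu)=\Delta(\gamma)+\frac12\iint K\,d(\eta_j-\nu)^{\otimes2}\ge\Delta(\gamma).$$

Take $\gamma'=\gamma|_{\Omega\times\Omega}$ and let the centered ball $\Omega$ increase to $\mathbb R^d$. Then $\rho+q\to\eta_j$ almost everywhere, and $0\le\rho+q\le P:=\rho+\eta_j$. The entropy integrand is dominated in absolute value by

$$P\log^+P+P|y|^2+e^{-|y|^2}\in L^1.$$

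Also $U_\nu\in L^1(P)$, and the $k$-th moments give $W(y-z)\in L^1(P\otimes P)$. Dominated convergence yields $\Delta(\gamma')\to\Delta(\gamma)$.

Choose $\Omega_j$ of radius at least $j$ so that the restriction $\gamma_j$ has mass at least $1-1/j$ and $\Delta(\gamma_j)\le\Delta(\gamma)+1/j$. Its marginal difference $q_j$ is supported in $\Omega_j$, and

$$q_j\to\eta-\nu\ \text{ in }L^1,\qquad\limsup_j\Delta(\gamma_j)\le\mathcal J(\eta)-\mathcal J(\nu).\tag{A.2}$$

### A.4 The supporting inequality on a ball

Write $\Omega=\Omega_j$ and $q=q_j$. Put

$$w=e^B\rho\,1_\Omega,\qquad w'=w+q\ge0,\qquad s=\nabla\rho/\rho+\nabla B.$$

The functions $B$, $\nabla B$, $\nabla U_\nu$, and $\nabla W*\nu$ are bounded on $\Omega$, while $r,X\in L^2(\nu)$. Hence $s,X\in L^2(w)$, and both densities have finite entropy. Let $\Gamma_j$ be given by Lemma A.1, and write $\xi=z-y$.

*Entropy and potential.* Lemmas A.2 and A.1, followed by $\alpha$-convexity of $U_\nu-B$, give

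$$
\begin{aligned}
\operatorname{Ent}(\rho+q)-\operatorname{Ent}(\rho)+\int U_\nu q
&\ge\operatorname{Ent}(w')-\operatorname{Ent}(w)+\int(U_\nu-B)q\\
&\ge\int\Big[\Big(\frac{\nabla\rho}\rho+\nabla U_\nu\Big)(y)\cdot\xi+\frac\alpha2|\xi|^2\Big]d\Gamma_j.
\end{aligned}\tag{A.3}
$$

The two occurrences of $\nabla B$ have canceled.

*Transport.* The first marginal $\gamma_j^1$ is at most $w$. Thus $\gamma_j+(\mathrm{Id},\mathrm{Id})_\#(w-\gamma_j^1)$ is a coupling of $w,w'$, and its added part has $\xi=0$. Among all couplings of $w,w'$, the plan $\Gamma_j$ maximizes $\int X(y)\cdot z$, while $\int X(y)\cdot y$ is fixed. Therefore

$$-\frac1h\int X(y)\cdot\xi\,d\gamma_j\ge-\frac1h\int X(y)\cdot\xi\,d\Gamma_j.\tag{A.4}$$

*Interaction.* Since $\mathcal W$ is quadratic,

$$\mathcal W(\rho+q)-\mathcal W(\rho)=\mathcal W(w')-\mathcal W(w)+\int Hq,\qquad H=W*(\rho-w).$$

Apply the lower Hessian bound for $W$ under $\Gamma_j\otimes\Gamma_j$. Oddness of $\nabla W$ and the bound $\iint|\xi-\bar\xi|^2\,d\Gamma_j\,d\Gamma_j\le2\|w\|_1\int|\xi|^2\,d\Gamma_j$ give

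$$\mathcal W(w')-\mathcal W(w)\ge\int\Big[(\nabla W*w)(y)\cdot\xi-\frac{\ell_-\|w\|_1}2|\xi|^2\Big]d\Gamma_j.$$

Moreover $\rho-w=\rho1_{\Omega^c}-(e^B-1)\rho1_\Omega$. The $C^1$ function $H$ is therefore $(-a)$-convex with $a=\ell_-\nu(\Omega^c)+\ell_+(Z-1)$. Use $\int Hq=\int[H(z)-H(y)]\,d\Gamma_j$ and $\|w\|_1+\nu(\Omega^c)\le Z$ to obtain

$$\mathcal W(\rho+q)-\mathcal W(\rho)\ge\int\Big[(\nabla W*\nu)(y)\cdot\xi-\frac{\alpha-\kappa}2|\xi|^2\Big]d\Gamma_j.\tag{A.5}$$

Adding (A.3)–(A.5) and completing the square yields

$$\Delta(\gamma_j)\ge\frac\kappa2\int\Big|\xi+\frac{r(y)}\kappa\Big|^2d\Gamma_j-\frac{R_B^2}{2\kappa}.\tag{A.6}$$

### A.5 Removing the truncation

By (A.2) and $Z<\infty$, the marginals of $\Gamma_j$ converge in $L^1$ to $e^B\nu$ and $\eta+(e^B-1)\nu$. A subsequence converges narrowly to a coupling $\Gamma$ of these measures.

All first marginals are dominated by the finite measure $e^B\nu$. By Lusin's theorem, $r$ and $X$ agree with continuous functions outside a set of arbitrarily small $e^B\nu$-measure. The images of $\Gamma_j$ under $(y,z)\mapsto(y,z,r(y),X(y))$ therefore converge narrowly to the image of $\Gamma$. Lower semicontinuity of the square in (A.6), together with (A.2), gives

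$$\mathcal J(\eta)-\mathcal J(\nu)\ge\frac\kappa2\int\Big|z-y+\frac{r(y)}\kappa\Big|^2d\Gamma-\frac{R_B^2}{2\kappa}.$$

This is (5), and dropping the square proves (6).

The limiting law of $(X(y),z)$ has cyclically monotone support. When $B=0$, its marginals are $\mu$ and $\eta$. For a neural pair this forces $z=S(X(y))$, so $\Gamma=(T,S)_\#\mu$.

### A.6 The radius for a neural pair

Let $\psi=u^*$, so that $X=\nabla\psi$ and $M^{-1}I\preceq\nabla^2\psi\preceq m^{-1}I$. Put $\theta=\min\{1,mh\kappa/2\}$. Let $\mathcal J'$ be the objective with potential $V-\theta\psi/h$ and source $((1-\theta)\mathrm{Id})_\#\mu$.

The Brenier map from $\nu$ to this source is $(1-\theta)X$, so the residual is unchanged. The same $B$ is an $(\alpha-\theta/(mh))$-correction, so the new value of $\kappa$ is at least $\kappa/2$. Apply (6) to $\mathcal J'$ and expand the transport costs:

$$
\begin{aligned}
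-\frac{R_B^2}\kappa&\le\mathcal J'(\eta)-\mathcal J'(\nu)\\
&=\mathcal J(\eta)-\mathcal J(\nu)-\frac\theta h\int[\psi(S)-\psi(T)-x\cdot(S-T)]\,d\mu.
\end{aligned}
$$

Since $x=\nabla\psi(T(x))$, the bracket is at least $|S-T|^2/(2M)$. If $\mathcal J(\eta)\le\mathcal J(\nu)$, we obtain $\|S-T\|_{L^2(\mu)}^2\le2MhR_B^2/(\theta\kappa)$. This is (7), and Theorem 1 is proved. □

## B UNIFORM CONSTANTS

### B.1 Metric stationarity produces a candidate

**Lemma B.1.** *Assume $\ell_+<\infty$. If $\mathcal J(\nu)<\infty$ and $\mathcal J(\eta)\ge\mathcal J(\nu)-aW_2(\eta,\nu)$ for all $\eta$, with $a\ge0$, then $\nu$ is a candidate and $R\le a$.*

*Proof.* Test with $\eta=(\mathrm{Id}+t\zeta)_\#\nu$, where $\zeta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $t$ is small. Entropy changes by $-\int\log\det(I+tD\zeta)\,d\nu$. Also

$$W_2(\eta,\nu)\le|t|\,\|\zeta\|_{L^2(\nu)},\qquad W_2^2(\eta,\mu)\le\int|y+t\zeta-X|^2\,d\nu.$$

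Since $\nu$ is absolutely continuous, Rademacher's theorem and dominated convergence allow differentiation of the remaining terms at $t=0$. Using both signs of $t$, and writing $g=\nabla U_\nu+\nabla W*\nu-X/h$, we get

$$\Big|\int(-\operatorname{div}\zeta+g\cdot\zeta)\,d\nu\Big|\le a\|\zeta\|_{L^2(\nu)}.$$

Riesz representation gives a field $r$ of norm at most $a$ with $\nabla\rho=(r-g)\rho$ in distributions. The right side is locally integrable, so $\rho\in W^{1,1}_{\rm loc}$ and $r$ is the residual. □

### B.2 Proof of Theorem 2

We have $Z\le e^b$, $\kappa\ge\kappa_b$, and $R_B^2\le e^bR^2$. Thus (6) gives the upper gap bound in (8). A density $\zeta^2$ with $\zeta\in C_c^\infty$ has finite $R$, so $\mathcal J^\star>-\infty$.

For growth we use the standard passage from slopes to error bounds (Azé & Corvellec, 2004). The function $f=(\mathcal J-\mathcal J^\star)^{1/2}$ is lower semicontinuous in $W_2$, since the potentials are continuous with at most quadratic negative parts. Fix a finite-energy $\eta$ and $0<\varepsilon<(2C)^{-1/2}$. The variational principle of Ekeland (1974) gives $\nu$ with

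$$f(\nu)+\varepsilon W_2(\nu,\eta)\le f(\eta),\qquad f(\cdot)\ge f(\nu)-\varepsilon W_2(\cdot,\nu).\tag{B.1}$$

Because $f^2\ge f(\nu)^2+2f(\nu)(f-f(\nu))$, Lemma B.1 applies with $a=2\varepsilon f(\nu)$. The gap bound gives $f(\nu)^2\le2C\varepsilon^2f(\nu)^2$. Hence $f(\nu)=0$, and $\nu$ is a minimizer with zero residual.

Apply (5) at $\nu$ to any other minimizer. The coupling must be diagonal, so its marginals agree and the two minimizers coincide. Now (B.1) gives $\varepsilon W_2(\nu^\star,\eta)\le f(\eta)$. Letting $\varepsilon\uparrow(2C)^{-1/2}$ proves the lower gap bound in (8). The radius follows from the two gap bounds.

When $W=0$, we use the lower half of the entropy sandwich of Nitanda et al. (2022) and Chizat (2022), whose proof is short. The functional $\mathcal J-\operatorname{Ent}$ is convex under mixtures. For $\nu_t=(1-t)\nu^\star+t\nu$,

$$\operatorname{Ent}(\nu_t)=(1-t)\big[\operatorname{Ent}(\nu^\star)-\operatorname{KL}(\nu^\star\|\nu_t)\big]+t\big[\operatorname{Ent}(\nu)-\operatorname{KL}(\nu\|\nu_t)\big].$$

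Thus $\mathcal J^\star\le\mathcal J(\nu_t)$ implies $\operatorname{KL}(\nu\|\nu_t)\le\mathcal J(\nu)-\mathcal J^\star$. Let $t\downarrow0$ and use lower semicontinuity of relative entropy. □

### B.3 Proof of Corollary 3

Put $g=V_1+\int K(\cdot,z)\,d\nu(z)$. For (a), take $B=g-\inf g$.

For (b), we trade curvature for boundedness, an idea known as Miclo's trick (see Bardet et al., 2018). The sup-convolution

$$g^a(y)=\sup_z\Big\{g(z)-\frac a2|y-z|^2\Big\}$$

is $(-a)$-convex and satisfies $0\le g^a-g\le L^2/(2a)$. Therefore $B=g-g^a+L^2/(2a)$ is an $(\alpha_h-a)$-correction bounded by $L^2/(2a)$. Apply Theorem 2. The choice $a=\alpha_h/2$ gives the simplified bound. □

## C PROOF OF THE CHARACTERIZATION

Theorem 2 shows that condition 1 implies condition 2, which implies conditions 3 and 4.

### C.1 Either weak guarantee bounds the tilt covariances

Fix $p$ and $|v|\le R_0/2$. Set

$$\nu=\pi_{p+v},\qquad\mu_\varepsilon=(hp+\varepsilon\,\mathrm{Id})_\#\nu,\qquad T_\varepsilon(x)=(x-hp)/\varepsilon.$$

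The tilts have all moments and $\nabla U$ has polynomial growth, so this is a neural pair. Its residual is $v-\varepsilon y/h$, whose norm is at most $R_0$ for small $\varepsilon$.

Let $\mathcal J_\varepsilon$ be the objective with source $\mu_\varepsilon$. Then $\mathcal J_0=\operatorname{KL}(\cdot\|\pi_p)+\text{const}$. The difference $\mathcal J_\varepsilon-\mathcal J_0$ involves only the transport term, and tends to zero uniformly on $W_2$-bounded sets of finite-energy laws.

Under condition 3, comparison with $\pi_p$ gives $\operatorname{KL}(\pi_{p+v}\|\pi_p)\le G$. Exchanging $p$ and $p+v$ yields

$$A(p+v)-A(p)-v\cdot\nabla A(p)\le G'\qquad(|v|\le R_0/2)\tag{C.1}$$

with $G'=G$.

Under condition 4, choose minimizers $\eta_\varepsilon$ with $W_2(\eta_\varepsilon,\nu)\le G$. From $\mathcal J_\varepsilon(\eta_\varepsilon)\le\mathcal J_\varepsilon(\pi_p)$ we get $\operatorname{KL}(\eta_\varepsilon\|\pi_p)\to0$. Narrow lower semicontinuity of $W_2$ then gives

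$$|\nabla A(p+v)-\nabla A(p)|\le W_2(\pi_{p+v},\pi_p)\le G.$$

Integrating along a segment proves (C.1) with $G'=GR_0/2$.

For $Y\sim\pi_p$, apply (C.1) to $\pm v$ to obtain $\mathbb E\cosh(v\cdot(Y-\mathbb EY))\le e^{G'}$. Hence $\operatorname{Var}(v\cdot Y)\le2e^{G'}$ for all $|v|=R_0/2$, which is condition 5.

### C.2 Bounded covariances give a convex minorant

Assume $0\prec\nabla^2A=\operatorname{Cov}(\pi_p)\preceq\sigma^2I$. Since $e^{-U}$ has full support, $A$ is superlinear. Every $y$ is therefore the mean of a unique tilt, with parameter $p(y)=\nabla A^*(y)$. The bound $\nabla^2A^*\succeq\sigma^{-2}I$ gives

$$(p(z)-p(y))\cdot(z-y)\ge|z-y|^2/\sigma^2.\tag{C.2}$$

Fix $y$, let $Y\sim\pi_{p(y)}$, and write its density as $e^{-f}$. We first prove a semiconvex version of Fradelizi's (1997) comparison between a density and its value at the mean. Since $\nabla^2f\succeq-\Lambda I$,

$$\mathbb Ef(Y)\ge f(y)-\Lambda d\sigma^2/2.$$

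For any $z$ and $t\in(0,1)$, a change of variables gives

$$1=t^d\,\mathbb E\exp\big[f(Y)-f((1-t)z+tY)\big].$$

The exponent is at least $(1-t)[f(Y)-f(z)-\Lambda t|Y-z|^2/2]$. Jensen's inequality therefore yields

$$f(z)\ge\mathbb Ef(Y)-\frac{d\log(1/t)}{1-t}-\frac{\Lambda t}2\big(d\sigma^2+|z-y|^2\big).$$

Choose $t=(2+2\Lambda\sigma^2)^{-1}$ and put $c_0=d[\Lambda\sigma^2+2\log(2+2\Lambda\sigma^2)]$. Combining the two lower bounds gives, for all $y,z$,

$$U(z)\ge U(y)+p(y)\cdot(z-y)-\frac{|z-y|^2}{4\sigma^2}-c_0.\tag{C.3}$$

Let $\bar y=(y+z)/2$, and add (C.3) for the pairs $(y,\bar y)$ and $(\bar y,z)$. The quadratic losses total $|z-y|^2/(8\sigma^2)$. By (C.2), $(p(\bar y)-p(y))\cdot(z-\bar y)\ge|z-y|^2/(4\sigma^2)$. Thus

$$U(z)\ge U(y)+p(y)\cdot(z-y)+\frac{|z-y|^2}{8\sigma^2}-2c_0.$$

Let $U_0(z)$ be the supremum of the right side over $y$. It is $1/(4\sigma^2)$-convex and at most $U$. Taking $y=z$ shows $U_0\ge U-2c_0$. Hence $B=U-U_0$ satisfies condition 1, proving Theorem 4. □

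## D PROOF OF SHARPNESS

### D.1 The exact exponential rate

Put $b_\star=\sup(U-U^{**})>0$. Let $U_0$ be $\alpha$-convex with $0\le U-U_0\le b$. For $\theta\in(0,1)$, the minorant $(1-\theta)U^{**}+\theta U_0$ is $\theta\alpha$-convex. Theorem 2, applied to $\beta U$, gives

$$C_\beta\le\frac{\exp\big(\beta[(1-\theta)b_\star+\theta b]\big)}{\beta\theta\alpha}.$$

Letting $\beta\to\infty$ and then $\theta\downarrow0$ proves the upper bound on the rate.

For the lower bound, fix $0<a<b_\star$ and $y_0$ with $U(y_0)-U^{**}(y_0)>a$. Subtract from $U$ a supporting line of $U^{**}$ at $y_0$, with slope $p$, and call the result $f\ge0$. This function vanishes somewhere on each side of $y_0$. Otherwise, superlinear growth would allow a slightly tilted affine minorant of $U$ with a larger value at $y_0$.

Choose a compact interval $I$ around $y_0$ on which $f>a$. The exact step from $\delta_{hp}$ is $\pi\propto e^{-\beta f}$. As $\beta\to\infty$, we have $\pi(I)\le e^{-\beta a+o(\beta)}$, while each component of $\mathbb R\setminus I$ has mass at least $e^{-o(\beta)}$.

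Fix a smooth $g:\mathbb R\to[1,2]$ equal to one left of $I$ and to two right of $I$. Let $\nu=g\pi/\int g\,d\pi$. Its residual is $g'/g$, so $R^2\le e^{-\beta a+o(\beta)}$. On at least one component of $\mathbb R\setminus I$, the density $d\nu/d\pi$ differs from one by at least $1/4$. By Pinsker's inequality, the gap $\operatorname{KL}(\nu\|\pi)$ is at least $e^{-o(\beta)}$. Hence $\liminf\beta^{-1}\log C_\beta\ge a$. Letting $a\uparrow b_\star$ proves Proposition 5(a). □

### D.2 A nonoptimal critical point just beyond the threshold

Choose $\delta>0$ with $1-\delta^2>\theta$. Let $B_0\ge0$ be smooth, even, nonzero, and supported in $[-\delta,\delta]$. For a standard normal variable $N$, put $Z=1/\mathbb Ee^{-B_0(N)}>1$. Choose $\ell$ such that

$$(1-\delta^2)^{-1}<\ell(Z-1)<\theta^{-1}.$$

Take $h=1$, $\mu=\delta_0$, $W(y)=\ell y^2/2$, and $V(y)=B(y)=B_0(y\sqrt{1+\ell})$. Then $B$ is an $\alpha$-correction with $\alpha=1$. The even law

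$$\nu=Ze^{-B}\,N\big(0,(1+\ell)^{-1}\big)$$

has zero residual and $\int e^B\,d\nu=Z$. Its variance $v$ satisfies

$$(1+\ell)v=Z-Z\,\mathbb E\big[N^2(1-e^{-B_0(N)})\big]\ge1+(1-\delta^2)(Z-1)>1+\ell^{-1}.$$

Thus $\ell v>1$. Direct expansion gives

$$\mathcal J(\eta)-\mathcal J(\nu)=\operatorname{KL}(\eta\|\nu)-\frac\ell2\Big(\int y\,d\eta\Big)^2.$$

For $\eta\propto e^{ty}\nu$, this equals $\tfrac12t^2v(1-\ell v)+o(t^2)$, which is negative for small $t\ne0$. The candidate has a positive gap although $\theta\ell(Z-1)<\alpha$. This proves Proposition 5(b). □
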